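# Bennett-type Generalization Bounds: A Short Proof by Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the Bennett-type generalization bound of Zhang [2013] based on the uniform entropy number, and of its alternative expression. The proof uses neither symmetrization nor a concentration inequality. Each function in the class resamples the data, with a slight preference for the points where it is large. This makes the samples on which it deviates exponentially more likely. On the other hand, functions that are close on the data resample in nearly the same way, so they cannot make many disjoint events likely. Comparing these two facts gives the bound, with better constants and no condition on the sample size. Finally, we explain why the rate $o(N^{-\frac12})$ that was inferred from the bound does not hold at a fixed confidence level.

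## 1 Introduction

A generalization bound controls the discrepancy between the empirical and the expected risks uniformly over a function class. Since Vapnik and Chervonenkis [1971], the standard way to prove such a bound has been to symmetrize the empirical process, pass to a finite cover, and apply a deviation inequality to each member of the cover [Pollard, 1984, Devroye et al., 1996]. Zhang [2013] carried out this scheme with a Bennett-type inequality derived by the martingale method. The main result of that paper is a tail bound based on the uniform entropy number (UEN), stated as its Theorem 4.1 and rewritten as its Theorem 4.2.

### 1.1 Motivation

The usual proofs treat two difficulties with two tools. Symmetrization deals with the dependence of the cover on the sample, and an exponential moment estimate makes the probability small. We show that one sampling experiment does both jobs. After that, it is enough to know that the probabilities of disjoint events add up to at most one.

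### 1.2 Overview of Main Results

For a class $\mathcal F$ with the range $[a,b]$, any $0<\xi\le b-a$ and any $N\ge1$, we prove that

$$
\Pr\Big\{\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|>\xi\Big\}
\le 2\,\mathcal N_1(\mathcal F,\xi/8,N)\exp\Big\{-\frac{N\xi^2}{16(b-a)^2}\Big\}.
$$

Theorems 4.1 and 4.2 of Zhang [2013] each follow in a few lines, without their hypothesis $N\ge 8(b-a)^2/\xi^2$. Up to constants this inequality is classical, and our contribution is its proof, which we have not found in the literature. We do not treat Zhang's separate bounds based on the Rademacher complexity.

### 1.3 Organization of the Paper

Section 2 fixes the notation and reviews the known proofs. Section 3 contains the resampling argument. Section 4 deduces the two Bennett-type statements, Section 5 discusses their rate of convergence, and Section 6 concludes.

## 2 Preliminaries

This section gives the definitions we need and describes the arguments with which ours should be compared.

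### 2.1 Problem Setup

Let $\mathbf Z_1^N=(\mathbf z_1,\dots,\mathbf z_N)$ be i.i.d. with distribution $\mathrm P$ on $\mathcal Z$. Let $(\mathbf z'_1,\dots,\mathbf z'_N)$ be an independent copy, and write $\mathbf Z_1^{2N}$ for the two samples together. Let $\mathcal F$ be a class of measurable functions from $\mathcal Z$ to $[a,b]$, and set

$$
\mathrm Ef:=\int f\,d\mathrm P,\qquad \mathrm E_Nf:=\frac1N\sum_{n=1}^Nf(\mathbf z_n).
$$

A measurability convention is needed, and Zhang [2013] leaves it implicit. As usual, we take $\mathcal F$ to be countable. Remark 3.2 covers uncountable classes.

The only estimate used in Section 3 is

$$
\mathrm e^{u-u^2}\le 1+u\le \mathrm e^u\qquad(u\ge-1/2). \tag{1}
$$

The left inequality holds because $\ln(1+u)-u+u^2$ vanishes at $0$ and its derivative $u(1+2u)/(1+u)$ has the sign of $u$.

### 2.2 Covering Number and Uniform Entropy Number

A set $C$ of functions is an *$r$-cover* of $\mathcal F$ on $\mathbf Z_1^N$ if for every $f\in\mathcal F$ there is a $g\in C$ with

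$$
\frac1N\sum_{n=1}^N|f(\mathbf z_n)-g(\mathbf z_n)|\le r.
$$

We do not require $C\subset\mathcal F$, which only strengthens the results. By truncation, we may assume that the members of $C$ take values in $[a,b]$.

Let $\mathcal N_1(\mathcal F,r,N)$ be the supremum, over $\mathbf Z_1^N\in\mathcal Z^N$, of the least size of an $r$-cover. Its logarithm is the UEN. We assume that these numbers are finite, since the bounds are otherwise vacuous. Listing every sample point twice changes no distance, so

$$
\mathcal N_1(\mathcal F,r,N)\le\mathcal N_1(\mathcal F,r,2N). \tag{2}
$$

### 2.3 Classical Proofs and Related Ideas

Zhang's tail bound already follows from Pollard's inequality [Pollard, 1984; Devroye et al., 1996, Theorem 29.1] by comparing exponents. The textbook proof of that inequality introduces a ghost sample by Chebyshev's inequality, inserts random signs, passes to a cover, and applies Hoeffding's inequality.

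The shortest earlier route known to us symmetrizes an exponential moment instead [Van der Vaart and Wellner, 1996, Section 2.3]. Catoni [2004] and Portier [2026] give refined arguments of this kind for VC classes. The route has five steps:

1. apply Markov's inequality to the exponential of the supremum;
2. introduce the ghost sample by Jensen's inequality;
3. introduce random signs by exchanging points between the two samples;
4. bound the supremum by a sum over a cover;
5. estimate the moment generating function of each Rademacher sum.

Our proof combines other known ideas. Making a rare event likely by a change of measure goes back to Cramér [1938], and the product densities below appear as betting capitals in Waudby-Smith and Ramdas [2024]. Our experiment is one round of rejection sampling [von Neumann, 1951]. Choosing one point from each pair with fair coins underlies the framework of Steinke and Zakynthinou [2020], and our comparison of biased coins is the usual privacy calculation for randomized response [Warner, 1965].

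Sums of probabilities of disjoint events under different laws are governed by the Shtarkov sum [Shtarkov, 1987], whose logarithm is also called maximal leakage. In that language, our argument is an instance of data processing. Esposito et al. [2021] obtain generalization bounds from the maximal leakage of a learning algorithm, combined with a concentration inequality for each fixed function.

## 3 A Deviation Inequality by Resampling

In this section, we prove the one-sided inequality from which the Bennett-type bounds follow.

**Theorem 3.1** *Let $\mathcal F$ have the range $[0,1]$. For any $0<\xi\le1$ and any $N\ge1$,*

$$
\Pr\Big\{\sup_{f\in\mathcal F}(\mathrm E_Nf-\mathrm Ef)>\xi\Big\}\le\mathcal N_1(\mathcal F,\xi/8,N)\,\mathrm e^{-N\xi^2/16}.
$$

**Proof.** Put $t:=\xi/4$. Enumerate $\mathcal F$, and let $A_f\subset\mathcal Z^N$ be the set of samples on which $f$ is the first function with $\mathrm E_Nf-\mathrm Ef>\xi$. These sets partition the event in question.

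To *resample by $f$*, keep each $\mathbf z_n$ independently with probability $\frac12+tf(\mathbf z_n)$, and otherwise replace it by $\mathbf z'_n$. Let $Q_f$ be the law of the resulting sample given $\mathbf Z_1^{2N}$.

Unconditionally, the resulting points are independent, and each has density

$$
\underbrace{\big(\tfrac12+tf\big)}_{\text{kept}}+\underbrace{\big(\tfrac12-t\,\mathrm Ef\big)}_{\text{replaced}}=1+t(f-\mathrm Ef) \tag{3}
$$

with respect to $\mathrm P$. By (1), their joint density is at least $\mathrm e^{N(t\xi-t^2)}=\mathrm e^{3Nt^2}$ on $A_f$. Hence

$$
\mathrm E\,Q_f(A_f)\ge \mathrm e^{3Nt^2}\,\mathrm P^N(A_f). \tag{4}
$$

Now fix $\mathbf Z_1^{2N}$ and a smallest $\xi/8$-cover $C$ on $\mathbf Z_1^N$. Keeping and replacing both have probability at least $\frac14$. Thus, resampling by $f$ instead of $g$ multiplies the probability of either decision at $\mathbf z_n$ by at most $1+4t|f(\mathbf z_n)-g(\mathbf z_n)|$. If $g\in C$ is within $\xi/8=t/2$ of $f$, then (1) gives $Q_f\le \mathrm e^{2Nt^2}Q_g$. Since the sets $A_f$ are disjoint,

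$$
\sum_{f}Q_f(A_f)\le \mathrm e^{2Nt^2}\sum_{g\in C}\sum_{f}Q_g(A_f)\le \mathrm e^{2Nt^2}\,\mathcal N_1(\mathcal F,\xi/8,N). \tag{5}
$$

Taking expectations and using (4), we get $\sum_f\mathrm P^N(A_f)\le\mathcal N_1(\mathcal F,\xi/8,N)\,\mathrm e^{-Nt^2}$. ∎

Compared with the five steps in Section 2.3, the proof retains a second sample and a cover, and the pointwise bound behind (4) takes the place of step 1. Steps 2, 3 and 5 are replaced by the identity (3). No symmetry between the two samples is invoked, and no moment generating function is estimated, because each $Q_g$ has mass one by construction. The five-step route gives a better constant in the exponent, but $1/16$ is more than the Bennett-type bounds need.

**Remark 3.2** Countability is used only to choose a deviating function. For a general class, let $A$ be the event in Theorem 3.1. Suppose that, after discarding a null set, we can choose a deviating function $f_{\mathbf u}$ for each $\mathbf u\in A$ so that $f_{\mathbf u}(\mathbf z)$ is jointly measurable. The Jankov–von Neumann selection theorem provides such a choice whenever $\mathcal F=\{f_\theta\}$, with $\theta$ and $\mathbf z$ ranging over standard Borel spaces and $f_\theta(\mathbf z)$ jointly Borel [Kechris, 1995, Theorem 18.1].

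We then sum over the set $S$ of kept indices instead of over $f$. Let $\mathbf Z^S$ be the resulting sample, and let

$$
\pi_f(S):=\prod_{n\in S}\big(\tfrac12+tf(\mathbf z_n)\big)\prod_{n\notin S}\big(\tfrac12-tf(\mathbf z_n)\big).
$$

For fixed $S$, the sample $\mathbf Z^S$ has law $\mathrm P^N$ and is independent of the discarded points. Integrating out those points and summing over $S$ gives, by (3),

$$
\mathrm E\sum_{S:\,\mathbf Z^S\in A}\pi_{f_{\mathbf Z^S}}(S)
=\int_A\prod_{n=1}^N\big(1+t(f_{\mathbf u}(\mathbf u_n)-\mathrm Ef_{\mathbf u})\big)\,d\mathrm P^N(\mathbf u)
\ge \mathrm e^{3Nt^2}\mathrm P^N(A).
$$

As in (5), the sum on the left is at most $\mathrm e^{2Nt^2}\sum_{g\in C}\sum_S\pi_g(S)=\mathrm e^{2Nt^2}|C|$. The conclusion is unchanged.

## 4 Bennett-type Generalization Bounds

We now deduce Theorems 4.1 and 4.2 of Zhang [2013], under the same numbers. As in that paper, given $0<\xi\le b-a$, let

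$$
x:=\frac{\xi}{8(b-a)}\in(0,1/8],\qquad \Gamma(x):=x-(1+x)\ln(1+x).
$$

Note that $\Gamma(x)<0$, and that $\ln(1+x)\le x$ gives

$$
\Gamma(x)\ge-x^2. \tag{6}
$$

### 4.1 UEN-based Generalization Bound

**Theorem 4.1** *Let $\mathcal F$ have the range $[a,b]$. For any $0<\xi\le b-a$ and any $N\ge1$,*

$$
\begin{aligned}
\Pr\Big\{\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|>\xi\Big\}
&\le2\,\mathcal N_1(\mathcal F,\xi/8,N)\,\mathrm e^{-4Nx^2}\\
&\le8\,\mathcal N_1(\mathcal F,\xi/8,2N)\exp\Big\{N\Gamma\Big(\frac{\xi}{8(b-a)}\Big)\Big\}.
\end{aligned}
$$

**Proof.** Apply Theorem 3.1 with threshold $8x$ to the classes $\{\frac{f-a}{b-a}:f\in\mathcal F\}$ and $\{\frac{b-f}{b-a}:f\in\mathcal F\}$. Their covering numbers at radius $x$ equal those of $\mathcal F$ at radius $\xi/8$. Adding the two bounds gives the first inequality. The second follows from (2) and (6). ∎

### 4.2 Alternative Expression

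For $\beta_1>0$, let $\gamma(\beta_1;x):=\ln\big(-\Gamma(x)/\beta_1\big)/\ln x$, so that $-\Gamma(x)=\beta_1x^{\gamma(\beta_1;x)}$.

**Theorem 4.2** *In the setting of Theorem 4.1, let $\epsilon:=8\,\mathcal N_1(\mathcal F,\xi/8,2N)\,\mathrm e^{N\Gamma(x)}$. For any $\beta_1>0$ and any positive $\gamma\ge\gamma(\beta_1;x)$, with probability at least $1-\epsilon$,*

$$
\sup_{f\in\mathcal F}|\mathrm E_Nf-\mathrm Ef|\le8(b-a)\left(\frac{\ln\mathcal N_1(\mathcal F,\xi/8,2N)-\ln(\epsilon/8)}{\beta_1N}\right)^{\frac1\gamma}. \tag{7}
$$

**Proof.** The fraction in (7) equals $-\Gamma(x)/\beta_1=x^{\gamma(\beta_1;x)}$, which is at least $x^\gamma$ because $x<1$. The right-hand side is therefore at least $8(b-a)x=\xi$, and Theorem 4.1 applies. ∎

### 4.3 Range of the Parameter $\beta_1$

The original statement is the case $\beta_1\in(0.0075,0.4804)$ and $0<\gamma(\beta_1;x)\le\gamma<2$. That interval was found numerically, as the range in which $0<\gamma(\beta_1;x)<2$ for all $x\in(0,1/8]$. It can be determined exactly.

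The condition $0<\gamma(\beta_1;x)<2$ is equivalent to $-\Gamma(x)<\beta_1<-\Gamma(x)/x^2$. The left side increases with $x$. By Taylor's formula, the right side equals $\int_0^1\frac{1-s}{1+sx}\,ds$, which decreases with $x$. Thus the condition holds throughout $(0,1/8]$ exactly when

$$
0.0075059\ldots=-\Gamma(1/8)<\beta_1<-64\,\Gamma(1/8)=0.480378\ldots
$$

The published endpoints are these numbers rounded.

## 5 Rate of Convergence

Zhang [2013] interprets (7) with $\gamma<2$ as a rate $o(N^{-\frac12})$. The inequality is correct, but this interpretation fails at a fixed confidence level, because $\epsilon$ and $\gamma(\beta_1;x)$ are both tied to $x$. Indeed, (6) gives $Nx^2\ge-N\Gamma(x)\ge\ln(8/\epsilon)$. For $\epsilon<1$, the right-hand side of (7) is therefore at least

$$
8(b-a)x\ge8(b-a)\sqrt{\frac{\ln(8/\epsilon)}{N}}.
$$

No other argument can give the faster rate in general. Let $\mathcal F$ consist of one function taking the values $0$ and $1$ with equal probability. By the central limit theorem, $\Pr\{|\mathrm E_Nf-\mathrm Ef|\le r_N\}\to0$ whenever $r_N=o(N^{-\frac12})$.

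## 6 Conclusion

We have proved the UEN-based Bennett-type bound and its alternative expression for every sample size, by estimating $\sum_fQ_f(A_f)$ in two ways. Averaging over the data shows that resampling gains a factor $\mathrm e^{3Nt^2}$ on each deviation event. Fixing the data shows that the sum is at most $\mathrm e^{2Nt^2}$ times the covering number. The ratio of these two estimates is the generalization bound.
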